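\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\jj}{\mathrm{j}}

\title{\LARGE\bf Static Capacity Allocation and Shannon's Limit\\ for Sampled Linear Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real-time estimation of the outputs of a linear Gaussian network with $n$ states and a known initial state. Each output is read without noise by its own sensor, and the cost is the time-averaged mean squared error of these outputs. We consider static schemes: the schedule is drawn in advance from shared randomness, each packet depends on a single current reading, and the sensors receive no feedback. We compare them with Shannon's limit $D(R)$, the least error of a centralized code of rate $R$ with unlimited delay. For any coupling, stable or unstable, we show that the error $(1+\varepsilon)D(R)$ is attained with $100R/\varepsilon$ equal time slots per unit time, each carrying $\frac12\log_2\ln(3n/\varepsilon)+O(1)$ bits. If packets arrive instantly and only the average bit rate is constrained, then the rate $O\big(R\,[\log^*n+\varepsilon^{-1}\ln\ln(16/\varepsilon)]\big)$ suffices, where $\log^*$ is the iterated logarithm. All constants are universal, and a rate of order $R/\varepsilon$ is necessary in the worst case. Computational efficiency of the estimators is not addressed.
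\end{abstract}

\section{Introduction}

This paper is about a network manager who tracks a collection of interconnected linear systems through a shared channel of finite capacity. The simplest way to use such a channel is to divide it among the sensors once and for all, and to let each sensor report its current reading when its turn comes. Chen, Belabbas and Ba\c{s}ar~\cite{CBB} showed how to make this division optimally for weakly coupled systems sampled at an asymptotically high rate. They counted capacity in samples, and explicitly left information-theoretic questions aside. We ask how much this architecture loses, when capacity is counted in bits, against the best possible use of the channel.

We begin with the model. The network is
\begin{equation}\label{eq:model}
dx=Ax\,dt+G\,dw,\qquad x(0)=0,\qquad z_i=c_i^\top x,\quad i=1,\ldots,N,
\end{equation}
where $x\in\R^n$ stacks the states of all subsystems and $w$ is a standard Brownian motion. The matrix $A$ is arbitrary, so the coupling may be strong and the network may be unstable. Sensor $i$ reads the scalar $z_i$ exactly. A subsystem with several outputs counts as several sensors. The manager wants a small time average of $\E\|z(t)-\hat z(t)\|^2$, where $z=(z_1,\ldots,z_N)$. When the outputs are the state coordinates, this is the trace of the error covariance used in~\cite{CBB}.

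Our benchmark is Shannon's distortion-rate function $D(R)$. It is a lower bound on the error of any code with $R$ bits per unit time, even if one encoder sees the whole past and future of the whole network. A static scheme has none of these advantages. Its sensors are separate, have no memory and cannot wait. They also do not know the manager's prediction, so they cannot subtract it before quantizing. If $A$ is unstable, they must describe an exponentially growing signal with packets of bounded length.

Sensor scheduling with real-valued samples goes back to Meier, Peschon and Dressler~\cite{Meier}. Relaxations for fast switching are studied in~\cite{LeNy,CBB}, random schedules in~\cite{Gupta}, and schedules triggered by the error variance in~\cite{Trimpe}. For channels that carry bits, Nair and Evans~\cite{Nair} determined the rate needed for mean-square stability. Rates for a prescribed error without delay are studied in~\cite{Stavrou,Tanaka,Guo}. These works use a single encoder with memory. Filters based on quantized innovations~\cite{Ribeiro,Sukhavasi} allow separate sensors, but the prediction has to be fed back to them. Separate encoders without feedback are the subject of distributed source coding~\cite{SW,Oohama,Kashyap}, whose general results rely on long blocks. Distributed codes without delay have been designed numerically in~\cite{Mehmetoglu}.

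Two earlier constructions are closest to ours. Ordentlich et al.~\cite{Ordentlich} transmit each quantized sample modulo an integer and unwrap it by linear prediction. The probability of a wrong unwrapping is doubly exponentially small in the number of spare bits, and the distortion is controlled as long as no such event occurs. Under Gaussian noise the event eventually occurs, and the resulting error propagates. Sahai and Mitter~\cite{Sahai} stabilize a scalar plant with bounded disturbances by means of a randomly labeled quantizer. We use both encoding ideas. Our task is to control the mean squared error, rare failures included, with constants that do not depend on $A$, $G$ or the $c_i$'s.

We prove two results for the model~\eqref{eq:model}. Both give the error $(1+\varepsilon)D(R)$ by a randomized static scheme. In Theorem~\ref{thm:slots}, the channel carries one packet per slot, as in~\cite{CBB}. There are $100R/\varepsilon$ slots per unit time, and every packet has $\frac12\log_2\ln(3n/\varepsilon)+O(1)$ bits. In Theorem~\ref{thm:layers}, packets arrive instantly and only the average rate is constrained. The dependence on the size of the network then drops to an additive term $O(R\log^*n)$. To our knowledge, no bound of this kind was known for memoryless sensors without feedback.

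The paper is organized as follows. Section~\ref{sec:form} defines static schemes and an ideal filter that they will imitate. Section~\ref{sec:slots} compares this filter with $D(R)$ and shows that it can be recovered from short packets. Section~\ref{sec:layers} combines layers of increasing accuracy to obtain the $\log^*n$ bound, and gives a lower bound.

\noindent{\bf Definitions and notations.}
Symmetric matrices are compared in the positive semi-definite order. We put $c:=[c_1,\ldots,c_N]$ and
$$F_u(P):=e^{Au}Pe^{A^\top u}+\int_0^u e^{As}GG^\top e^{A^\top s}ds .$$
The letter $K$ denotes universal constants, which may differ from place to place. We write $\jj=\sqrt{-1}$, and $\log^*n$ for the number of times that $\ln$ must be applied to $n$ to reach a value at most $1$. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in nats, and rates are in bits. We use two classical facts.

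(F1) Let $x$ be a linear Gaussian system observed through $dY=\sqrt g\,c^\top x\,dt+dB$, with $B$ an independent standard Brownian motion. If $P(t)$ is the Kalman--Bucy error covariance, then $I(x;Y_{[0,T]})=\frac g2\int_0^T\tr(c^\top P(t)c)\,dt$. This is Duncan's theorem~\cite{Duncan}.

(F2) Let $h\mapsto J(h)$ be a centered Gaussian linear functional on a Hilbert space, with variance at most $\lambda\|h\|^2$. If $\E[J(h)\mid\Omega]=\langle h,m\rangle$ for all $h$, then $\E\|m\|^2\le2\lambda I(J;\Omega)$. This is the Donsker--Varadhan inequality~\cite{PW} for the test function $J(m/\lambda)-\|m\|^2/(2\lambda)$.

\section{Problem Formulation}\label{sec:form}

\subsection{Static schemes and Shannon's limit}

Passing to a minimal realization does not change $z$ and does not increase $n$. We therefore assume that $(A,G)$ is controllable, that the system is observable from $z$, and that no $c_i$ vanishes.

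\begin{Definition}[Static scheme]
A {\bf static scheme} consists of times $0\le t_1\le t_2\le\cdots$, finitely many in each bounded interval, together with sensors $i_k$, packet lengths $b_k$, and encoders $\R\to\{0,1\}^{b_k}$. All of these may depend on a random {\bf seed}, which is independent of $w$ and known to the manager. At time $t_k$, sensor $i_k$ sends the value of the $k$-th encoder at $z_{i_k}(t_k)$. The estimate $\hat z(t)$ depends on the seed and on the packets sent up to time $t$. The {\bf rate} and the {\bf error} of the scheme are
$$\rho:=\limsup_{T\to\infty}\frac1T\,\E\sum_{t_k\le T}b_k,\qquad
\eta:=\limsup_{T\to\infty}\frac1T\int_0^T\E\|z(t)-\hat z(t)\|^2dt .$$
The scheme is {\bf slotted}, with slot length $\tau$, if all $b_k$ are equal, $t_k\in((k-1)\tau,k\tau)$, and packet $k$ is not used before time $k\tau$.
\end{Definition}

Shannon's distortion-rate function is
\begin{equation}\label{eq:DR}
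D(R):=\liminf_{T\to\infty}\ \inf_{\Omega}\ \frac1T\int_0^T\E\big\|z(t)-\E[z(t)\mid\Omega]\big\|^2dt,
\end{equation}
where $\Omega$ ranges over all random variables with $I(x;\Omega)\le RT\ln2$. Every description of the trajectory by $RT$ bits is such a variable. From now on we fix $R>0$ with $D:=D(R)<\infty$, and $\varepsilon\in(0,1]$.

\subsection{The ideal filter}

A {\bf plan} consists of sampling times and sensors $(t_k,i_k)$, a signal-to-noise ratio $a\ge1$, a fading parameter $\gamma\in(0,1]$, and a matrix $\Sigma_0>0$. With $t_0:=0$, it determines
\begin{equation}\label{eq:plan}
\begin{gathered}
\Sigma_k^-:=F_{t_k-t_{k-1}}(\Sigma_{k-1}),\qquad
\nu_k^2:=\frac{c_{i_k}^\top\Sigma_k^-c_{i_k}}{a},\qquad V_k:=(1+a)\nu_k^2,\\
\Sigma_k^+:=\Sigma_k^--\frac{\Sigma_k^-c_{i_k}c_{i_k}^\top\Sigma_k^-}{V_k},\qquad
\Sigma_k:=(1+\gamma)\Sigma_k^+ .
\end{gathered}
\end{equation}
These quantities do not depend on the measurements. Let the seed contain independent variables $U_k$, uniform on $[0,1)$, and set
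$$q_k:=\Big\lfloor\frac{z_{i_k}(t_k)}{\sqrt{12}\,\nu_k}+U_k\Big\rfloor\in\Z,\qquad
y_k:=\sqrt{12}\,\nu_k\big(q_k-U_k+\tfrac12\big).$$
This is subtractive dithering~\cite{Gray}. The errors $y_k-z_{i_k}(t_k)$ are uniform, centered, of variance $\nu_k^2$, and independent of $x$ and of each other. The {\bf ideal filter} starts from $\hat x_0=0$ and is given by
\begin{equation}\label{eq:filter}
\hat x_k^-:=e^{A(t_k-t_{k-1})}\hat x_{k-1},\qquad
\xi_k:=\frac{y_k-c_{i_k}^\top\hat x_k^-}{\sqrt{V_k}},\qquad
\hat x_k:=\hat x_k^-+\frac{\Sigma_k^-c_{i_k}}{\sqrt{V_k}}\,\xi_k .
\end{equation}
It is a Kalman filter with fading memory~\cite{AM}. The manager cannot run it, because the integers $q_k$ are unbounded.

\begin{lem}\label{lem:ideal}
For a fixed plan, the following hold:
\begin{enumerate}
\item For $0\neq v\in\R^k$ and $s\ge0$, we have $\Prob\big(\sum_{l\le k}v_l\xi_l\ge s\|v\|\big)\le e^{-s^2/2}$.
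\item For $t\ge t_k$, the error $x(t)-e^{A(t-t_k)}\hat x_k$ is centered, with covariance at most $F_{t-t_k}(\Sigma_k)$. Each linear functional $f$ of this error satisfies $\E f^4\le3(\E f^2)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Add to $x$ an independent centered Gaussian process that solves $\dot x'=Ax'$, starts with covariance $\Sigma_0$, and makes an independent jump of covariance $\gamma\Sigma_l^+$ after each sample $l\le k$. For the sum, \eqref{eq:filter} is the best linear filter. Its normalized innovations have identity covariance, and its error covariance is $F_{t-t_k}(\Sigma_k)$. By linearity and independence, removing $x'$ can only decrease both covariances.

Each variable in the statement is a sum of independent centered Gaussian and uniform variables. Such a sum $f$ has a nonpositive fourth cumulant and satisfies $\E e^{\lambda f}\le\exp(\lambda^2\E f^2/2)$. Both items follow.
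\end{proof}

If $q_k$ changes by $2^b$ and the earlier integers are held fixed, then $\xi_k$ changes by
\begin{equation}\label{eq:M}
M:=2^b\sqrt{12/(1+a)} .
\end{equation}
Thus, given the earlier integers, the last $b$ binary digits of $q_k$ reveal $\xi_k$ modulo $M$.

\section{Allocation with Equal Packets in Equal Slots}\label{sec:slots}

\subsection{On Riccati equations and Shannon's limit}

For $g>0$ and $\alpha\ge0$, put $S:=g\,cc^\top$, and let $X$ be the positive definite solution of
\begin{equation}\label{eq:ARE}
(A+\alpha I)X+X(A+\alpha I)^\top-XSX+GG^\top=0 .
\end{equation}
For $\tau>0$, define
$$X_u:=X+\int_0^ue^{As}XSXe^{A^\top s}ds,\qquad Z:=\int_0^\tau\tr(SX_u)\,du .$$
The next inequality is our only link with the definition~\eqref{eq:DR}.

\begin{pro}\label{pro:shannon}
For all $g,\tau>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:shannon}
Z\le g\tau D+2(1+Z)(R+n\alpha)\tau .
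\end{equation}
\end{pro}

The proof is in Appendix A. We draw two consequences.

\begin{cor}\label{cor:scales}
We have $D>0$. Moreover, take $\alpha=0$ and $g=2R/D$, and put $s_i^2:=c_i^\top Xc_i$ and $\bar s^2:=\sum_is_i^2$. Then $\bar s^2\le2D$ and $g\bar s^2\le4R$.
\end{cor}

\begin{proof}
Let $\alpha=0$ and $\tau<1/(2R)$. Then $X_u=F_u(X)\ge F_u(0)$, so $Z/g$ is bounded below by a positive number independent of $g$. Letting $g\to\infty$ in~\eqref{eq:shannon} gives $D>0$. Dividing~\eqref{eq:shannon} by $\tau$ and letting $\tau\to0$ gives $g\bar s^2\le gD+2R$.
\end{proof}

\begin{pro}\label{pro:schedule}
Let $\tau=\varepsilon/(100R)$. There is a random plan, independent of $w$, with $a=1$, $\gamma=e^{\varepsilon/(50n)}-1$ and $t_k\in((k-1)\tau,k\tau)$, such that for all $k\ge0$,
$$\frac1\tau\int_{k\tau}^{(k+1)\tau}\E\tr\big(c^\top F_{t-t_k}(\Sigma_k)c\big)\,dt\le\Big(1+\frac\varepsilon4\Big)D .$$
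\end{pro}

The proof is in Appendix B. The allocation is explicit. One solves~\eqref{eq:ARE} with $\alpha=R/n$ and $g=1/(4\tau D)$. In each slot, one then draws the sensor $i$ and the sampling offset $u$ with density proportional to $c_i^\top Xc_i+\int_0^ue^{2\alpha s}c_i^\top e^{As}XSXe^{A^\top s}c_i\,ds$.

\subsection{On decoding without feedback}

We now show that the ideal filter can be recovered from short packets, uniformly in time. The result holds for every plan and concerns the whole state.

\begin{pro}\label{pro:decode}
Fix a plan and $\delta\in(0,1]$. There are random encoders, with a common packet length of at most
$$\tfrac32\log_2(1+a)+\tfrac12\log_2\ln\frac{3}{\delta\gamma}+K$$
bits, and functions $\check x_k$ of the seed and the first $k$ packets, such that for every $k$,
$$\E\,(\check x_k-\hat x_k)^\top\Sigma_k^{-1}(\check x_k-\hat x_k)\le4\delta^2 .$$
\end{pro}

The proof is a union bound over error events, as for convolutional codes~\cite{Viterbi}. Two features need care. A wrong path need never merge with the true one, and its cost can grow exponentially. We handle both with the norm $|d|_l^2:=d^\top\Sigma_l^{-1}d$.

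\begin{proof}
{\it The code.} Put $\delta_0:=\delta\gamma/4$ and
$$K_0:=\sup_{M\ge1,\ u\in\R}\ \sum_{v\in M\Z-u}(1+v^2)e^{-v^2/64}<\infty .$$
Let $b$ and $b'$ be the least nonnegative integers such that, with $M$ as in~\eqref{eq:M} and $\theta:=2^{-b'}$,
\begin{equation}\label{eq:bits}
e^{-M^2/256}\le\gamma\delta_0^2,\qquad \theta(3+2a)K_0\le\tfrac12 .
\end{equation}
Then $M\ge4$, and $b+b'$ obeys the stated bound. Let the seed contain independent maps $h_l:\Z\to\{0,1\}^{b'}$ with independent uniform values. Packet $l$ is the pair $(q_l\bmod2^b,\ h_l(q_l))$.

After $k$ packets, the manager considers all integer sequences $q'\in\Z^k$ that would have produced these packets, and runs~\eqref{eq:filter} on each. It picks one that minimizes the sum of the squared innovations, and lets $\check x_k$ be its final state. A minimizer exists, because the innovations are an invertible affine function of $q'$.

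{\it The difference system.} Write $q'=q+2^bj$ with $j\in\Z^k$. The differences $d_l$ of the filter states and $v_l$ of the innovations are deterministic linear functions of $j$:
$$d_l^-=e^{A(t_l-t_{l-1})}d_{l-1},\qquad u_l:=\frac{c_{i_l}^\top d_l^-}{\sqrt{V_l}},\qquad v_l=Mj_l-u_l,\qquad d_l=d_l^-+\frac{\Sigma_l^-c_{i_l}}{\sqrt{V_l}}v_l,$$
with $d_0=0$. Completing the square in the Kalman update gives
$$(1+\gamma)|d_l|_l^2+v_l^2=(d_l^-)^\top(\Sigma_l^-)^{-1}d_l^-+(1+a)M^2j_l^2 .$$
Put $r:=|d_{l-1}|_{l-1}$. By~\eqref{eq:plan}, the first term on the right is at most $r^2$. The Cauchy--Schwarz inequality then gives $|u_l|\le r$. Since $Mj_l=u_l+v_l$, we obtain
\begin{align}
(1+\gamma)|d_l|_l^2+v_l^2&\le r^2&&\text{if }j_l=0,\label{eq:agree}\\
(1+\gamma)|d_l|_l^2&\le(3+2a)(r^2+v_l^2)&&\text{if }j_l\ne0.\label{eq:disagree}
\end{align}

{\it A weighted contraction.} Give step $l$ the weight $W_l:=e^{-v_l^2/32}$ if $j_l=0$, and $W_l:=\theta e^{-v_l^2/32}$ otherwise. We claim that, for fixed $d_{l-1}$,
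\begin{equation}\label{eq:contract}
\sum_{j_l\in\Z}W_l|d_l|_l^2\le
\begin{cases}(1-\gamma/4)\,r^2&\text{if }r\ge\delta_0,\\ \gamma\delta_0^2/2&\text{if }r=0.\end{cases}
\end{equation}
Suppose first that $r\ge\delta_0$ and $|u_l|\le M/2$. Every $j_l\ne0$ then has $|v_l|\ge M/2$, and $r^2+v_l^2\le r^2(1+v_l^2)/\delta_0^2$. By~\eqref{eq:bits}--\eqref{eq:disagree},
$$(1+\gamma)\sum_{j_l}W_l|d_l|_l^2\le r^2+\frac{e^{-M^2/256}}{2\delta_0^2}\,r^2\le\Big(1+\frac\gamma2\Big)r^2 .$$
Suppose next that $|u_l|>M/2$. Then $r\ge1$, so $r^2+v_l^2\le r^2(1+v_l^2)$, and the left side above is at most $e^{-M^2/128}r^2+r^2/2\le r^2$. Since $(1+\gamma/2)/(1+\gamma)\le1-\gamma/4$, the first case of~\eqref{eq:contract} follows. If $r=0$, then $u_l=0$ and only the terms with $j_l\neq0$ remain. Their sum is at most $e^{-M^2/256}/2$. This proves the claim.

{\it The last excursion.} Let $j$ now correspond to the manager's choice, and let $\mathcal E$ be the event $|d_k|_k>\delta$. On $\mathcal E$, let $p\in\{0,\ldots,k-1\}$ be the last index with $|d_p|_p\le\delta$. By~\eqref{eq:agree}, $j_{p+1}\ne0$. Split $j=j^0+j^1$, where $j^0$ keeps the entries up to $p$ and $j^1$ keeps the later ones. Split $d=d^0+d^1$ and $v=v^0+v^1$ accordingly. Applying~\eqref{eq:agree} to $j^0$ gives
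\begin{equation}\label{eq:prefix}
|d_l^0|_l\le\frac{\delta}{\sqrt{1+\gamma}}\quad(p<l\le k),\qquad\sum_{l>p}(v_l^0)^2\le\delta^2 .
\end{equation}
Because $1-(1+\gamma)^{-1/2}\ge\gamma/4$, it follows that
\begin{equation}\label{eq:adm}
j^1_l=0\ \ (l\le p),\qquad j^1_{p+1}\ne0,\qquad|d_l^1|_l\ge\delta_0\ \ (p<l\le k).
\end{equation}

Each packet depends on one integer only. Hence $q+2^bj^0$ is also consistent with the packets, and optimality gives $\|\xi+v^0+v^1\|\le\|\xi+v^0\|$. The vector $v^1$ vanishes up to index $p$, and $\|v^1\|\ge|v^1_{p+1}|\ge M\ge4\delta$. With~\eqref{eq:prefix}, this yields
\begin{equation}\label{eq:event}
\langle\xi,v^1\rangle\le-\tfrac12\|v^1\|^2+\delta\|v^1\|\le-\tfrac14\|v^1\|^2 .
\end{equation}
Neither~\eqref{eq:adm} nor~\eqref{eq:event} involves $j^0$, so no union bound over the earlier mistakes is needed.

Fix a pair $(p,j^1)$ satisfying the deterministic condition~\eqref{eq:adm}. By Lemma~\ref{lem:ideal}, the event~\eqref{eq:event} has probability at most $e^{-\|v^1\|^2/32}$. Given $x$ and the dithers, the equalities $h_l(q_l+2^bj_l^1)=h_l(q_l)$, for the indices with $j_l^1\neq0$, hold independently with probability $\theta$ each. So the pair occurs with probability at most $\prod_{l>p}W_l$, where the weights are those of $j^1$. We sum over $j^1_k,j^1_{k-1},\ldots,j^1_{p+1}$ in turn. Condition~\eqref{eq:adm} allows us to use~\eqref{eq:contract} at every step, and we get
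$$\E\big[|d_k^1|_k^2\,\mathbf 1_{\mathcal E}\big]\le\sum_{p=0}^{k-1}\Big(1-\frac\gamma4\Big)^{k-p-1}\frac{\gamma\delta_0^2}{2}\le2\delta_0^2\le\delta^2 .$$
Finally, $|d_k|_k\le\delta+|d_k^1|_k\mathbf 1_{\mathcal E}$, and the proposition follows.
\end{proof}

For $t\ge t_k$, Proposition~\ref{pro:decode} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:outputs}
\E\big(c_i^\top e^{A(t-t_k)}(\check x_k-\hat x_k)\big)^2\le4\delta^2\,c_i^\top F_{t-t_k}(\Sigma_k)c_i .
\end{equation}
We can now state and prove the first main result.

\begin{Theorem}\label{thm:slots}
There is a universal constant $K$ with the following property. For every network~\eqref{eq:model}, every $R>0$ with $D(R)<\infty$, and every $\varepsilon\in(0,1]$, there is a slotted static scheme with $100R/\varepsilon$ slots per unit time, packets of at most
$$\tfrac12\log_2\ln(3n/\varepsilon)+K$$
bits, and error $\eta\le(1+\varepsilon)D(R)$.
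\end{Theorem}

\begin{proof}
Draw the plan of Proposition~\ref{pro:schedule}, and apply Proposition~\ref{pro:decode} to it with $\delta=\varepsilon/10$. Since $a=1$ and $\gamma\ge\varepsilon/(50n)$, the packets have the stated length. For $t\in[k\tau,(k+1)\tau)$, let $\hat z(t):=c^\top e^{A(t-t_k)}\check x_k$. By Lemma~\ref{lem:ideal}, \eqref{eq:outputs} and the triangle inequality,
$$\eta\le(1+2\delta)^2(1+\varepsilon/4)D\le(1+\varepsilon)D. \qedhere$$
\end{proof}

\section{Layered Allocation and the Iterated Logarithm}\label{sec:layers}

In Theorem~\ref{thm:slots}, each sample carries a bounded amount of information and pays about $\frac12\log_2\ln n$ bits for reliability. In this section we attach that payment to a few very informative samples only. They give a reliable but coarse estimate, which further layers of packets refine. The sampling times are no longer evenly spread, so the result concerns the average rate.

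\begin{Theorem}\label{thm:layers}
There is a universal constant $K$ with the following property. For every network~\eqref{eq:model}, every $R>0$ with $D(R)<\infty$, and every $\varepsilon\in(0,1]$, there is a static scheme, in general not slotted, with
$$\eta\le(1+\varepsilon)D(R)\qquad\text{and}\qquad\rho\le KR\Big(\log^*n+\frac1\varepsilon\ln\ln\frac{16}\varepsilon\Big).$$
\end{Theorem}

The factor $1/\varepsilon$ comes from the separation of the sensors. Neither memory nor feedback removes it.

\begin{pro}\label{pro:lower}
For all $\rho\ge R>0$, there is a stable network with $z=x$ for which every static scheme of rate at most $\rho$ has
$$\eta\ge\Big(1+\frac R{70\rho}\Big)D(R).$$
This remains true if each packet may depend on all earlier packets and on the entire trajectory of the sender's output.
\end{pro}

Proposition~\ref{pro:lower} is proved in Appendix C. The rest of this section is devoted to Theorem~\ref{thm:layers}. Throughout, $s_i$ and $\bar s$ are the numbers from Corollary~\ref{cor:scales}.

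\subsection{On sparse schedules}

We first show that every layer can be given a bit rate of order $R$, however long its packets are. The schedule is variance-triggered~\cite{Trimpe}. Its samples are counted through their information gain, as in~\cite{Srinivas}.

\begin{lem}\label{lem:sparse}
For each $a\ge100$, there is a deterministic plan with signal-to-noise ratio $a$ and $\gamma=1/n$ such that:
\begin{enumerate}
\item At most $8RT/\ln a$ samples are taken in $[0,T]$, for every $T$.
\item If $k$ is the last index with $t_k\le t$, then $c_i^\top F_{t-t_k}(\Sigma_k)c_i\le as_i^2$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g$ and $X$ be as in Corollary~\ref{cor:scales}, and put $\Sigma_0=X$. Let $t_{k+1}$ be the first time $t\ge t_k$ at which $c_i^\top F_{t-t_k}(\Sigma_k)c_i\ge as_i^2$ for some $i$, and let $i_{k+1}$ be the least such $i$. Then $\nu_k^2\ge s_{i_k}^2$. It suffices to prove item~1, which also excludes an accumulation of sampling times.

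Suppose that $t_m\le T$. Consider the system with jumps from the proof of Lemma~\ref{lem:ideal}, now with Gaussian sampling noises of variances $\nu_k^2$. Its samples $y=(y_1,\ldots,y_m)$ satisfy
$$\det\Cov(y)=\prod_kV_k=(1+a)^m\prod_k\nu_k^2 .$$
Remove the jumps one at a time, starting with the last. Removing jump $l$ changes the covariance of the later samples, given $y_1,\ldots,y_l$, from $(1+\gamma)P+P'$ to $P+P'$. Here $P\ge0$ has rank at most $n$ and $P'>0$. So each removal divides the determinant by at most $(1+\gamma)^n\le e$.

Now observe the system without jumps through the process $Y$ of (F1). Its Kalman--Bucy covariance is constantly $X$. Hence $\operatorname{Var}(y_k\mid Y_{[0,T]})\le s_{i_k}^2+\nu_k^2\le2\nu_k^2$, and $2I(y;Y_{[0,T]})\le g\bar s^2T\le4RT$. For this system, Hadamard's inequality gives
$$\ln\det\Cov(y)=\ln\det\Cov(y\mid Y_{[0,T]})+2I(y;Y_{[0,T]})\le\sum_k\ln(2\nu_k^2)+4RT .$$
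Combining the two estimates gives $m\ln\frac{1+a}{2e}\le4RT$. Since $(1+a)/(2e)\ge\sqrt a$ for $a\ge100$, item~1 follows.
\end{proof}

\subsection{On refining an estimate}

We work with the normalized outputs $\zeta_i:=z_i/s_i$. For an $N$-dimensional process $f$, define the seminorm
$$\|f\|_p:=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\sum_i\frac{s_i^2}{\bar s^2}\,\E|f_i(t)|^p\,dt\Big)^{1/p}.$$
An estimate $\hat\zeta$ then has the error $\eta=\bar s^2\|\zeta-\hat\zeta\|_2^2$.

The next proposition upgrades a coarse estimate to the accuracy of an ideal filter. In its cost, the accuracy $\Lambda$ of the coarse estimate takes the place of the dimension.

\begin{pro}\label{pro:refine}
Consider a plan, possibly random but independent of $w$, with signal-to-noise ratio $a$ and at most $rT+1$ samples in $[0,T]$ for every $T$. Let $\zeta^0(t)$ be any function of the plan, the dithers, and the integers $q_k$ with $t_k\le t$. Suppose that some static scheme provides an estimate $\hat\zeta$ with
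$$\zeta-\hat\zeta=f+f',\qquad\|f\|_4^2\le\Lambda,$$
where $\Lambda\ge1$. Let $\delta\in(0,1]$. Then one can add packets of total rate at most
\begin{equation}\label{eq:addrate}
r\Big(\tfrac12\log_2(1+a)+\tfrac12\log_2\ln\frac{3\Lambda}\delta+K\Big)
\end{equation}
and obtain a static scheme whose estimate $\tilde\zeta$ satisfies $\zeta-\tilde\zeta=\tilde f+\tilde f'$, with
$$\|\tilde f\|_2\le\|\zeta-\zeta^0\|_2,\qquad\|\tilde f\|_4\le2\|\zeta-\zeta^0\|_4,\qquad\|\tilde f'\|_2\le2\|f'\|_2+2\delta .$$
\end{pro}

\begin{proof}
{\it The packets.} Put $\omega:=\delta/\Lambda$. We add packets of two kinds. The first are the residues $q_k\bmod2^b$, with $b$ chosen below. The second are one-bit {\it probes}, similar to the periodic quantizers of~\cite{Boufounos}. Divide time into intervals of length $1/r$. In each interval, draw independently a uniform time $t$, a sensor $i$ with probability $s_i^2/\bar s^2$, and a uniform phase $\phi$. At time $t$, sensor $i$ sends a bit that equals $1$ with probability
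$$\tfrac12\big(1+\cos(\omega\zeta_i(t)+\phi)\big).$$
Below, all information quantities are conditioned on the plan, the dithers and the probe parameters $(t,i,\phi)$. They are not conditioned on the coins that generate the probe bits.

{\it The residues miss little information.} Let $N_k$ be the integer nearest to $\xi_k/M$, with $M\ge1$ as in~\eqref{eq:M}. The integer $q_k$ is determined by $q_1,\ldots,q_{k-1}$, its own residue, and $N_k$. By Lemma~\ref{lem:ideal}, $\Prob(N_k=m)\le\exp(-M^2(|m|-\frac12)^2/2)$ for $m\ne0$. Using $-p\ln p\le\sqrt p$ for $m\neq0$ and $-p\ln p\le1-p$ for $m=0$, we get
$$H(N_k)\le\kappa:=Ke^{-M^2/16}.$$
Choose the least $b\ge0$ with $M\ge1$ and $2\sqrt\kappa\le\delta\omega$. The added rate is at most $r(b+1)$, which satisfies~\eqref{eq:addrate}.

List the new packets sent up to time $T$ in chronological order as $O=(O_1,O_2,\ldots)$. Let $O'$ be the same list with each residue replaced by the full integer $q_k$. Since $O_l$ is a function of $O_l'$,
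$$\sum_lH(O_l\mid O_{<l})=H(O)\le H(O')=\sum_l\Big(H(O_l\mid O'_{<l})+H(O'_l\mid O_l,O'_{<l})\Big).$$
The last term vanishes for a probe and is at most $\kappa$ for a residue. Therefore
\begin{equation}\label{eq:budget}
\sum_lI(O_l;O'_{<l}\mid O_{<l})\le\kappa\,(rT+1).
\end{equation}

{\it The probes turn information into accuracy.} Let $\mathcal F_t$ be generated by the plan, the dithers, the residues sent up to time $t$, and the probes of the completed intervals with their parameters. Let $\mathcal G_t$ contain, in addition, the integers $q_k$ with $t_k\le t$. Define
$$\chi_i(t):=\E\big[e^{\jj\omega\zeta_i(t)}\mid\mathcal F_t\big],\qquad\chi'_i(t):=\E\big[e^{\jj\omega\zeta_i(t)}\mid\mathcal G_t\big].$$
The manager knows $\chi$. For a probe $O_l$ with parameters $(t,i,\phi)$, the conditional probabilities of $O_l=1$ given $O'_{<l}$ and given $O_{<l}$ differ by $\frac12\operatorname{Re}\big(e^{\jj\phi}(\chi'_i(t)-\chi_i(t))\big)$. By Pinsker's inequality and averaging over $\phi$, the probe contributes at least $\frac14\E|\chi'_i(t)-\chi_i(t)|^2$ to~\eqref{eq:budget}. Averaging over $(t,i)$ and summing over the intervals gives
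\begin{equation}\label{eq:chi}
\|\chi'-\chi\|_2\le2\sqrt\kappa\le\delta\omega .
\end{equation}

{\it The new estimate.} With all operations taken entrywise, set
$$\tilde\zeta:=\hat\zeta+\omega^{-1}\operatorname{Im}\big(\chi e^{-\jj\omega\hat\zeta}\big),\qquad\psi(u):=u-\omega^{-1}\sin\omega u .$$
Then $\zeta-\tilde\zeta=\tilde f+\tilde f'$, where
$$\tilde f:=\omega^{-1}\operatorname{Im}\big((e^{\jj\omega\zeta}-\chi')e^{-\jj\omega\hat\zeta}\big),\qquad
\tilde f':=\psi(f+f')+\omega^{-1}\operatorname{Im}\big((\chi'-\chi)e^{-\jj\omega\hat\zeta}\big).$$
Let $\Delta:=e^{\jj\omega\zeta}-e^{\jj\omega\zeta^0}$, so that $|\Delta|\le\omega|\zeta-\zeta^0|$. Since $\zeta^0(t)$ is $\mathcal G_t$-measurable, $e^{\jj\omega\zeta}-\chi'=\Delta-\E[\Delta\mid\mathcal G_t]$. Subtracting a conditional expectation does not increase the $L^2$ norm, and at most doubles the $L^4$ norm. This gives both bounds on $\tilde f$.

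Finally, $\psi$ is $2$-Lipschitz and $|\psi(u)|\le\omega u^2$. With~\eqref{eq:chi}, we obtain $\|\tilde f'\|_2\le\omega\Lambda+2\|f'\|_2+\delta=2\|f'\|_2+2\delta$.
\end{proof}

\subsection{Analysis and Proof of Theorem~\ref{thm:layers}}

The cost~\eqref{eq:addrate} is logarithmic in $a$ but doubly logarithmic in $\Lambda$. Each layer can therefore be exponentially more accurate than the one above it.

\begin{proof}
Put $a_1:=100/\varepsilon$ and $a_{m+1}:=e^{a_m}$. Let $L$ be the least index with $a_L\ge n$, so that $L\le1+\log^*n$. For $1\le m\le L$, layer $m$ uses the plan of Lemma~\ref{lem:sparse} with $a=a_m$. Its sampling rate is at most $r_m:=8R/\ln a_m$. The layers use independent seeds.

Let $\zeta^0_m$ be the normalized output estimate of the ideal filter of layer $m$. By Lemmas~\ref{lem:ideal} and~\ref{lem:sparse}, $\|\zeta-\zeta_m^0\|_4^2\le\sqrt3\,a_m$. We construct, for $m=L,L-1,\ldots,1$, estimates $\hat\zeta_m$ with
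\begin{equation}\label{eq:induct}
\zeta-\hat\zeta_m=f_m+f'_m,\qquad\|f_m\|_4^2\le7a_m,\qquad\|f'_m\|_2\le4/a_m .
\end{equation}

{\it The top layer.} Apply Proposition~\ref{pro:decode} to layer $L$ with $\delta=a_L^{-3/2}$. Let $\hat\zeta_L$ be the resulting estimate, and put $f_L:=\zeta-\zeta^0_L$. By~\eqref{eq:outputs}, $\|f'_L\|_2\le2\delta\sqrt{a_L}=2/a_L$. Since $1/\gamma=n\le a_L$, each packet has at most $K\ln a_L$ bits. The rate of this layer is thus at most $KR$.

{\it The intermediate layers.} Given $\hat\zeta_{m+1}$, apply Proposition~\ref{pro:refine} to layer $m$, with $\Lambda=7a_{m+1}$ and $\delta=1/a_m$. We get
$$\|f_m\|_4^2\le4\sqrt3\,a_m\le7a_m,\qquad\|f'_m\|_2\le\frac8{a_{m+1}}+\frac2{a_m}\le\frac4{a_m},$$
which is~\eqref{eq:induct}. Because $\ln\ln a_{m+1}=\ln a_m$, the added rate~\eqref{eq:addrate} is at most $Kr_m\ln a_m=8KR$.

{\it The last layer.} Take the plan of Proposition~\ref{pro:schedule}, for which $a=1$ and $r=100R/\varepsilon$. For $t\in[k\tau,(k+1)\tau)$, let $\zeta^0_i(t):=c_i^\top e^{A(t-t_k)}\hat x_k/s_i$. Then $\bar s^2\|\zeta-\zeta^0\|_2^2\le(1+\varepsilon/4)D$. Apply Proposition~\ref{pro:refine} to $\hat\zeta_1$, with $\Lambda=7a_1$ and $\delta=1/a_1$. The added rate is at most $KR\,\varepsilon^{-1}\ln\ln(16/\varepsilon)$, and the final remainder has seminorm at most $10/a_1=\varepsilon/10$. Since $\bar s^2\le2D$,
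$$\sqrt\eta\le\sqrt{(1+\varepsilon/4)D}+\frac\varepsilon{10}\sqrt{2D}\le\sqrt{(1+\varepsilon)D}.$$
Adding the rates of the $L+1$ layers proves the theorem.
\end{proof}

\section{Conclusions}

We compared static capacity allocation with Shannon's limit, for linear Gaussian networks whose cost is the error of the outputs that the sensors read. Separate, memoryless sensors without feedback reach the error $(1+\varepsilon)D(R)$ in real time, for any coupling and any degree of instability. For fixed $\varepsilon$, they need the rate $O(R\log\log n)$ with equal packets in equal slots, and the average rate $O(R\log^*n)$ with instant delivery.

Several questions remain open. We do not know whether the term $\log^*n$ can be removed, or whether the factor $\ln\ln(16/\varepsilon)$ between Theorem~\ref{thm:layers} and Proposition~\ref{pro:lower} is needed. Our schedules are randomized and are not periodic. The manager solves closest-point problems and computes conditional expectations, and we give no efficient algorithm for either. Finally, a cost on unmeasured quantities calls for another benchmark. To track the sum of $N$ independent subsystems, a central encoder describes one scalar process, whereas all $N$ sensors have something to report.

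\section*{Appendix A}

This appendix contains the proof of Proposition~\ref{pro:shannon}. Write $\beta(\alpha):=\tr(SX)$. We first show that
\begin{equation}\label{eq:beta}
\beta(\alpha)\le\beta(0)+2n\alpha .
\end{equation}
The matrix $A_c:=A+\alpha I-XS$ is Hurwitz, so $X$ is differentiable in $\alpha$. Its derivative $X'$ solves $A_cX'+X'A_c^\top+2X=0$, and hence $X'\ge0$. Multiplying by $X^{-1}$ and taking traces gives $\tr\big((X^{-1}A_c+A_c^\top X^{-1})X'\big)=-2n$. By~\eqref{eq:ARE},
$$X^{-1}A_c+A_c^\top X^{-1}=-S-X^{-1}GG^\top X^{-1}\le-S .$$
So $\tr(SX')\le2n$, which proves~\eqref{eq:beta}.

Fix $T$ and a variable $\Omega$ admissible in~\eqref{eq:DR}, and let $D_T$ be its time-averaged error. Note that $I(x;\Omega)\le RT$. Let $x'$ be independent of $(x,\Omega)$, with
$$dx'=Ax'\,dt+(2\alpha X)^{1/2}dw',\qquad x'(0)\sim\mathcal N(0,X).$$
Put $\bar x:=x+x'$ and $\Omega':=(\Omega,x')$. With an independent Brownian motion $B$, consider on $[0,T]$ the observations
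$$dY=\sqrt g\,c^\top\bar x\,dt+dB,\qquad dY^0=\sqrt g\,c^\top x\,dt+dB .$$
By~\eqref{eq:ARE}, the Kalman--Bucy covariance for $Y$ is constantly $X$. The one for $Y^0$ converges to the solution of~\eqref{eq:ARE} with $\alpha=0$. Also, $I(x;Y^0\mid\Omega)=I(x;Y^0)-I(\Omega;Y^0)\ge I(x;Y^0)-RT$ by data processing. Hence (F1) and~\eqref{eq:beta} give
\begin{equation}\label{eq:infoupper}
I(\Omega';Y)=I(\bar x;Y)-I(x;Y^0\mid\Omega)\le(R+n\alpha)T+o(T),
\end{equation}
where the term $o(T)$ does not depend on $\Omega$.

We bound the same quantity from below, one slot at a time. Let $\mathcal Y_k$ be generated by $Y$ up to time $k\tau$. On $[k\tau,(k+1)\tau]$, put $f(t):=\sqrt g\,c^\top(\bar x(t)-\E[\bar x(t)\mid\mathcal Y_k])$. This process is centered, Gaussian and independent of $\mathcal Y_k$. The prediction covariance of $\bar x(k\tau+u)$ is $X_u$, so $\E\|f\|^2=Z$ in the $L^2$ norm of the slot.

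The functional $J(h):=\int h^\top(f\,dt+dB)$ is $\mathcal Y_{k+1}$-measurable and has variance at most $(1+Z)\|h\|^2$. Let $m:=\E[f\mid\mathcal Y_k,\Omega']$. Applying (F2) conditionally on $\mathcal Y_k$ gives
\begin{align*}
2(1+Z)\,I(\Omega';\mathcal Y_{k+1}\mid\mathcal Y_k)&\ge\E\|m\|^2=Z-\E\|f-m\|^2\\
&\ge Z-g\int_{k\tau}^{(k+1)\tau}\E\big\|z(t)-\E[z(t)\mid\Omega]\big\|^2dt .
\end{align*}
The last step holds because $c^\top x'+\E[z\mid\Omega]$ is an $\Omega'$-measurable estimate of $c^\top\bar x$. We sum over the $\lfloor T/\tau\rfloor$ slots and use the chain rule and~\eqref{eq:infoupper}:
$$\lfloor T/\tau\rfloor Z\le gTD_T+2(1+Z)(R+n\alpha)T+o(T).$$
Multiplying by $\tau/T$, and letting $T\to\infty$ along a sequence with $D_T\to D$, proves~\eqref{eq:shannon}. \hfill$\square$

\section*{Appendix B}

This appendix contains the proof of Proposition~\ref{pro:schedule}. Take $\alpha=R/n$ and $g=1/(4\tau D)$. Then $1+\gamma=e^{2\alpha\tau}\le1+0.021\varepsilon$. Inequality~\eqref{eq:shannon} reads $Z\le\frac14+0.04\varepsilon(1+Z)$, and so
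\begin{equation}\label{eq:Z}
Z\le\tfrac14(1+0.21\varepsilon).
\end{equation}
Let $F^\alpha_u$ be the map $F_u$ with $A$ replaced by $A_\alpha:=A+\alpha I$. By~\eqref{eq:ARE},
$$Q_u:=F_u^\alpha(X)=X+\int_0^ue^{2\alpha s}e^{As}XSXe^{A^\top s}ds\le(1+\gamma)X_u\qquad(0\le u\le\tau).$$
Hence $Z_\alpha:=\int_0^\tau\tr(SQ_u)\,du\le\frac12$. Define a probability measure on $\{1,\ldots,N\}\times(0,\tau)$ by
$$\mu(i,du):=g\,c_i^\top Q_uc_i\,du/Z_\alpha .$$
Draw the pairs $(i_k,u_k)$ independently from $\mu$, and put $t_k:=(k-1)\tau+u_k$ and $\Sigma_0:=(1+\gamma)X$.

For $a=1$, the measurement update in~\eqref{eq:plan} is
$$\Psi_i(P):=P-\frac{Pc_ic_i^\top P}{2c_i^\top Pc_i}=\frac12P+\frac12\min_{\ell\in\R^n}(I-\ell c_i^\top)P(I-\ell c_i^\top)^\top .$$
The second expression shows that $\Psi_i$ is monotone, concave and homogeneous of degree one. We claim that
\begin{equation}\label{eq:super}
\int F^\alpha_{\tau-u}\big(\Psi_i(Q_u)\big)\,d\mu\le X .
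\end{equation}
Fix $h\in\R^n$, and let $\varphi(u):=\sqrt g\,c^\top Q_ue^{A_\alpha^\top(\tau-u)}h$. The quadratic form of the left side of~\eqref{eq:super} at $h$ equals $h^\top Q_\tau h-\|\varphi\|^2/(2Z_\alpha)$, with the $L^2(0,\tau)$ norm. Since $2Z_\alpha\le1$, it suffices to show that $V:=h^\top(Q_\tau-X)h\le\|\varphi\|^2$.

Start the system $d\tilde x=A_\alpha\tilde x\,dt+G\,dw$ from $\mathcal N(0,X)$, and observe it on $[0,\tau]$ as in (F1). Its Kalman--Bucy covariance stays equal to $X$. So the conditional mean of $h^\top\tilde x(\tau)$, which has the form $\int p^\top dY$, has variance $V$. The observation noise alone contributes $\|p\|^2$ to this variance, so $\|p\|^2\le V$. By orthogonality,
$$V=\Cov\Big(\int p^\top dY,\ h^\top\tilde x(\tau)\Big)=\langle p,\varphi\rangle\le\sqrt V\,\|\varphi\| .$$
This proves~\eqref{eq:super}.

It remains to account for the fading. The matrices $P_k:=F_{k\tau-t_k}(\Sigma_k)$ satisfy $P_k=\Phi_{i_k,u_k}(P_{k-1})$, where
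$$\Phi_{i,u}(P):=F_{\tau-u}\big((1+\gamma)\Psi_i(F_u(P))\big)\le e^{2\alpha(\tau-u)}F_{\tau-u}\big(\Psi_i(e^{2\alpha u}F_u(P))\big).$$
For $0\le s\le\tau$ and $P\ge0$, the definitions give $e^{2\alpha s}F_s((1+\gamma)P)\le(1+\gamma)F_s^\alpha(P)$. Using this twice, and then~\eqref{eq:super}, we find
$$\int\Phi_{i,u}\big((1+\gamma)X\big)\,d\mu\le(1+\gamma)\int F^\alpha_{\tau-u}\big(\Psi_i(Q_u)\big)\,d\mu\le(1+\gamma)X .$$
The maps $\Phi_{i,u}$ are monotone and concave. As in~\cite{Gupta}, Jensen's inequality and induction give $\E P_k\le(1+\gamma)X$ for all $k$.

Finally, $X_u$ is the value of $F_u(X)$ when $GG^\top$ is increased to $GG^\top+2\alpha X$. So $\E F_u(P_k)\le(1+\gamma)X_u$, and by~\eqref{eq:Z},
$$\frac1\tau\int_0^\tau\E\tr\big(c^\top F_u(P_k)c\big)\,du\le\frac{(1+\gamma)Z}{g\tau}\le(1+0.021\varepsilon)(1+0.21\varepsilon)D\le\Big(1+\frac\varepsilon4\Big)D .$$
This is the assertion. \hfill$\square$

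\section*{Appendix C}

This appendix contains the proof of Proposition~\ref{pro:lower}. It uses the conditional independence familiar from the Gaussian CEO problem~\cite{Oohama}. After rescaling time, we may assume that $R\ln2=1$. Put $\varrho:=\rho/R\ge1$ and $\lambda:=1/(16\varrho)$.

Let $o_0,o_1,\ldots,o_N$ be independent solutions of $do=-o\,dt+dw$ started at zero, and let
$$z_i:=\sqrt\lambda\,o_0+o_i,\qquad i=1,\ldots,N.$$
This is a network~\eqref{eq:model} with $z=x$, $A=-I$ and $GG^\top=I+\lambda\mathbf 1\mathbf 1^\top$.

{\it The centralized error.} The component of $z$ along $\mathbf 1$ is $\sqrt{1+\lambda N}$ times a copy of $o$. The other $N-1$ orthogonal components are copies of $o$, of variance at most $\frac12$. Let $\Omega$ be the observation (F1) of the first copy, with $g=8$. The filtering variance is at most $\frac14$, so $I(x;\Omega)\le T$. Hence
\begin{equation}\label{eq:central}
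D(R)\le\frac{N-1}2+\frac{1+\lambda N}4\le N\Big(\frac12+\frac\lambda4\Big).
\end{equation}

{\it The error of separate sensors.} We condition on the seed throughout. Let $\Pi$ be the list of packets sent up to time $T$, so that $H(\Pi)\le\varrho T+o(T)$. All norms are $L^2(0,T)$ norms. For $1\le i\le N$, put $m_i:=\E[o_i\mid\Pi]$ and $m_i':=\E[o_i\mid\Pi,o_0]$.

The trajectories $(z_1,\ldots,z_N)$ that produce a given value of $\Pi$ form a product set. Therefore $o_1,\ldots,o_N$ remain independent given $(\Pi,o_0)$, and $\E\langle m_i',m_l'\rangle=\E\langle o_i,o_l\rangle=0$ for $i\ne l$. By Jensen's inequality, both $\E\|m\|^2$ and $\E\|\sum_im_i\|^2$ are then at most $\E\|m'\|^2$.

The process $o$ is white noise convolved with a kernel of integral one, so its covariance operator has norm at most $1$. By (F2),
$$\E\|m'\|^2\le2I(o_1,\ldots,o_N;\Pi\mid o_0)\le2H(\Pi).$$
The conditional mean of $(o_1,\ldots,o_N)$ given $z$ is $(I+\lambda\mathbf 1\mathbf 1^\top)^{-1}z$, and $\Pi$ is a function of $z$. Hence $\E[z\mid\Pi]=(I+\lambda\mathbf 1\mathbf 1^\top)m$, and
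$$\E\big\|\E[z\mid\Pi]\big\|^2=\E\|m\|^2+(2\lambda+\lambda^2N)\,\E\Big\|\sum_im_i\Big\|^2\le2(1+2\lambda+\lambda^2N)H(\Pi).$$
Since $\E\|z\|^2=N(1+\lambda)T/2+o(T)$, it follows that
$$\eta\ge\frac{N(1+\lambda)}2-2\varrho(1+2\lambda+\lambda^2N)=N\Big(\frac12+\frac{3\lambda}8\Big)-2\varrho(1+2\lambda).$$
As $N\to\infty$, the ratio of this bound to the right side of~\eqref{eq:central} tends to $1+\lambda/(4+2\lambda)\ge1+1/(66\varrho)$. A sufficiently large $N$ therefore proves the proposition. \hfill$\square$

\end{document}
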